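# Noise-Induced Mutational Robustness in Evolving Threshold Gene Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulations have long suggested that noise in gene expression makes evolved regulatory networks robust to mutation. We prove this for fully connected networks of $N\to\infty$ on/off genes with noisy parallel updates and asymmetric Gaussian couplings. Fitness is the expression of target genes, averaged over a long but subexponential lifetime from the best initial state. Genotypes follow the stationary law for rare mutations in a population of size of order $N$. We first show that, at any fixed time, a random mutation changes mean expression exactly as an increase of noise does. We then solve the evolved ensemble without a steady-state or replica ansatz. Below a critical noise, evolved networks are fit and have a sharp mutational error threshold. This threshold is positive when the noise $\sigma$ is positive, and is asymptotic to an explicit multiple of $\sigma^4/\ln^2\sigma$ as $\sigma\to0$. For small mutations, increasing noise therefore produces a non-robust, a robust and an unfit phase.

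## 1. Introduction

An adaptive system couples fast state variables to slow parameters that respond to their long-time behaviour. In evolution the fast variables are expression levels, perturbed by noise. The slow ones are regulatory couplings, perturbed by mutation. The hypothesis that robustness to the first perturbation brings robustness to the second goes back to Waddington [2]; see also [3].

Most of the evidence in gene networks comes from simulating Wagner's model and its relatives [4–7]. Kaneko [7] found that mutational robustness evolves only above a threshold noise, and explained this by postulating an equivalence between mutation and noise. Recent studies revisit the question by simulation and by enumeration of small systems [8–10]. Analytical work includes replica calculations for equilibrium spin models [11], ensembles of Boolean networks [12], and a neutral-network analysis of Wagner's noiseless model [13].

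Our starting point is the path-integral theory of Pham and Kaneko [1], which treats a nonequilibrium network and predicts non-robust, robust and para-attractor phases. It prescribes a Hebbian-type feedback, assumes a fixed point, and reads robustness from a mean coupling. Its authors describe a proof of the link between the two kinds of robustness as an open problem.

In this paper we give such a proof for the noisy version of Wagner's discrete-time threshold model. Selection acts only on fitness, and robustness is measured on actual mutants. We establish the equivalence of mutation and noise (Theorem 1), determine the evolved networks and the fitness of their mutants (Theorem 2), and obtain the three phases for small mutations (Theorem 3). To our knowledge, this is the first proof of noise-induced mutational robustness in a disordered nonequilibrium network.

Several ingredients are known. The mean-field map is that of Mézard and Sakellariou [14]. It is classical that asymmetric disorder acts as noise [15], and that low-rank structure gives low-dimensional dynamics [16]. Lemma 1 is a form of the finite-time large-deviation bound of [17], proved by Gaussian conditioning as in [18]. These tools do not suffice here, because selection makes the couplings exponentially atypical, the initial state depends on them, and the lifetime diverges. The new ingredient is an entropy bound for all long-lived motions (Proposition 3).

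## 2. Problem Formulation

For $a,e\in\mathbb R^N$ put $\langle a,e\rangle=N^{-1}\sum_ia_ie_i$ and $\|a\|^2=\langle a,a\rangle$. Scalar functions act on vectors coordinatewise. We write $\zeta$ for a standard normal variable, $\varphi$ and $\Phi$ for its density and distribution function, and $f=2\Phi-1$.

**Fast dynamics.** A genotype is a real $N\times N$ matrix $J$. The phenotype $x(t)\in\{\pm1\}^N$ obeys

$$x(t+1)=\operatorname{sign}\big(Jx(t)+\sigma\xi(t)\big),\tag{1}$$

where $\sigma>0$ and the $\xi_i(t)$ are independent standard normals.

**Fitness.** Fix $p\in(0,1]$, and let $\ell\in\{0,1\}^N$ indicate a set of $\lceil pN\rceil$ target genes. Fix any lifetime $T=T_N\to\infty$ with $\ln T=o(N)$. Define

$$\Psi_\sigma(J)=\max_{x(0)}\frac1T\sum_{t=1}^T\mathbb E_\xi\langle\ell,x(t)\rangle .\tag{2}$$

The maximum picks the best long-lived state. By the symmetry $x\mapsto-x$, we have $0\le\Psi_\sigma\le1$.

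**Slow dynamics.** Under the neutral law $P_0$, the entries of $J$ are independent $\mathcal N(0,1/N)$. A mutation of size $u\in[0,1)$ replaces $J$ by

$$J'=\sqrt{1-u}\,J+\sqrt u\,G,\tag{3}$$

with $G\sim P_0$ independent of $J$. For $\beta>0$, the evolved ensemble is

$$\pi_N(dJ)=Z_N^{-1}e^{\beta N\Psi_\sigma(J)}P_0(dJ).\tag{4}$$

This is the stationary law for rare mutations in a Moran population of size $\beta N+1$ with reproductive rate $e^{\Psi_\sigma}$ [19]. It does not depend on $u$, so mutational robustness is never selected directly.

We test the mutant at a noise level $\tilde\sigma>0$, possibly different from $\sigma$, and set

$$v=1+\sigma^2,\qquad \tilde v=1+\tilde\sigma^2,\qquad v'=\frac{1+\tilde\sigma^2}{1-u}.\tag{5}$$

The parameters $p,\beta,\sigma,\tilde\sigma,u$ stay fixed as $N\to\infty$.

## 3. The evolved genotype-phenotype map

### 3.1 Mean-field map

For $a\in[-1,1]^N$ and $0\le c\le1$, define

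$$F_{J,v}(a)=f\left(\frac{Ja}{\sqrt{v-\|a\|^2}}\right),\qquad \Gamma_c(z)=\frac2\pi\int_0^c\frac{e^{-z^2/(1+r)}}{\sqrt{1-r^2}}\,dr .\tag{6}$$

The first will describe mean expression levels and the second their variances.

### 3.2 Order parameter

For $0<q<1$ put $s=s(q)=\sqrt{q/(v-q)}$, and let

$$\Lambda(s,b)=p\ln\mathbb Ee^{\beta f(s\zeta)+bf(s\zeta)^2}+(1-p)\ln\mathbb Ee^{bf(s\zeta)^2},\qquad \mathcal A(q)=\min_{b\in\mathbb R}\,[\Lambda(s,b)-bq].\tag{7}$$

With $b$ the minimiser, let $\rho_q$ be the following law of a pair $(\ell,y)$. The label $\ell$ has the Bernoulli law $\lambda$ with mean $p$, and

$$\rho_q(dy\mid\ell)\propto e^{\beta\ell f(sy)+bf(sy)^2}\varphi(y)\,dy.\tag{8}$$

We write $\mathcal Q_\sigma$ for the set of maximisers of $\mathcal A$.

### 3.3 Error threshold

For $\theta>0$, with expectations under $\rho_q$, put

$$m_q(\theta)=\mathbb E[\ell f(\theta y)],\qquad \mathcal V_q(\theta)=\frac{1+\theta^{-2}}q\big(\mathbb E[f(sy)f(\theta y)]\big)^2 .\tag{9}$$

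With the convention $\sup\emptyset=0$, define

$$\psi_q^-(v')=\sup\{m_q(\theta):\mathcal V_q(\theta)>v'\},\qquad \psi_q^+(v')=\sup\{m_q(\theta):\mathcal V_q(\theta)\ge v'\}.$$

These monotone functions agree except at countably many points. Both are positive for $v'<v_c(q)$ and zero for $v'>v_c(q)$, where

$$v_c(q)=\sup_{\theta>0}\mathcal V_q(\theta),\qquad u_c(q)=1-\frac v{v_c(q)}.\tag{10}$$

When $\tilde\sigma=\sigma$, the condition $v'<v_c$ reads $u<u_c$.

## 4. Results

Let $x(t)$ be the state of the mutant (3) at noise $\tilde\sigma$, with $J$ and $x(0)$ fixed. The genetic and isogenic variances of gene $i$ are

$$V_g(i)=\operatorname{Var}_G\mathbb E_\xi x_i(t),\qquad V_{ip}(i)=\mathbb E_G\operatorname{Var}_\xi x_i(t).$$

**Theorem 1 (mutation is equivalent to noise).** *Fix $t\ge1$ and $K,\varepsilon>0$. For large $N$, the following hold for every $J$ outside a set of $P_0$-probability at most $e^{-KN}$, and for every $x(0)$.*

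*(a) $\|\mathbb E_{G,\xi}\,x(t)-F_{J,v'}^{\,t}(x(0))\|\le\varepsilon$. Thus mean expression depends on $u$ and $\tilde\sigma$ only through $v'$, up to this error.*

*(b) There are $z\in\mathbb R^N$ and $0\le c\le u/(u+\tilde\sigma^2)$ such that*
$$\|V_g-\Gamma_c(z)\|+\|V_{ip}-\Gamma_1(z)+\Gamma_c(z)\|\le\varepsilon .$$

Since $K$ is arbitrary, this applies to (4) with any bounded fitness function. Both $\Gamma_c(z)$ and $\Gamma_1(z)-\Gamma_c(z)$ decrease with $|z|$, and $\Gamma_c\le c\Gamma_1$. So, up to an error that vanishes in mean square over genes, $V_g(i)$ is a nondecreasing function of $V_{ip}(i)$, and $V_g(i)\le(u/\tilde\sigma^2)V_{ip}(i)$.

**Theorem 2 (evolved networks).** *For every $\sigma>0$,*
$$\lim_{N\to\infty}N^{-1}\ln Z_N=\max\{0,\sup\mathcal A\}.$$
*There is $\sigma_2=\sigma_2(p,\beta)\in(0,\infty)$ with the following properties.*

*(a) If $\sigma>\sigma_2$, then $\Psi_\sigma(J)\to0$ in $\pi_N$-probability.*

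*(b) If $\sigma<\sigma_2$, then $\mathcal Q_\sigma$ is nonempty and compact. Fix $\varepsilon>0$, and $u,\tilde\sigma$ with $v'\ge v$. With $\pi_N$-probability tending to one, there exist $q\in\mathcal Q_\sigma$ and $w\in[-1,1]^N$ such that:*

- *$\|F_{J,v}(w)-w\|\le\varepsilon$;*
- *the empirical law of $(\ell_i,w_i,(Jw)_i)$ is within Prokhorov distance $\varepsilon$ of the law of $(\ell,f(sy),\sqrt q\,y)$ under $\rho_q$;*
- *$|\Psi_\sigma(J)-m_q(s)|\le\varepsilon$, where $m_q(s)>0$;*
- *with probability at least $1-\varepsilon$ over $G$,*

$$\psi_q^-(v')-\varepsilon\le\Psi_{\tilde\sigma}(J')\le\psi_q^+(v')+\varepsilon.\tag{11}$$

The single number $v_c$ therefore determines both the tolerance to noise and the tolerance to mutation. Beyond it, the mutant is unfit from every initial state.

**Theorem 3 (noise-induced robustness).** *Let $\kappa=p\beta\tanh\beta$.*

*(a) For every $\sigma_0>0$, $u_c(q)$ is bounded away from zero over $\sigma_0\le\sigma<\sigma_2$ and $q\in\mathcal Q_\sigma$.*

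*(b) As $\sigma\to0$, uniformly in $q\in\mathcal Q_\sigma$,*
$$u_c(q)\sim\frac{\pi\kappa^2}{8}\,\frac{\sigma^4}{\ln^2\sigma}.\tag{12}$$

*(c) Take $\tilde\sigma=\sigma$, fix $\delta\in(0,1)$, and put $\sigma_1(u)=\big(u\ln^2u/(2\pi\kappa^2)\big)^{1/4}$. For all sufficiently small $u>0$, Table 1 holds.*

**Table 1.** Phases as $N\to\infty$. "Positive" means bounded away from zero with probability tending to one. Limits are in probability.

| Phase | Noise | $\Psi_\sigma(J)$ | $\Psi_\sigma(J')$ |
|---|---|---|---|
| non-robust | $0<\sigma<(1-\delta)\sigma_1(u)$ | positive | $\to0$ |
| robust | $(1+\delta)\sigma_1(u)<\sigma<\sigma_2$ | positive | positive |
| para-attractor | $\sigma>\sigma_2$ | $\to0$ | $\to0$ |

## 5. Discussion

The proofs identify a mechanism. To leading order, selection spends all of its entropy on the single vector $Jw$, and the long-time dynamics reduces to one scalar map (Appendix D). Because $b>0$ in (8), even non-target genes are pushed away from their switching points. At low noise, this creates a gap of width about $\sigma\sqrt{2\ln(1/\sigma)}$ in the regulatory inputs. The resulting attractor is barely stable: its multiplier is below one by an amount of order $\sigma/\sqrt{\ln(1/\sigma)}$ (Appendix F). This near-marginality explains why $u_c$ is far smaller than $\sigma^2$.

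By (12), the largest tolerated test noise is $(1+o(1))\sigma$ as $\sigma\to0$. This agrees with the observation that networks evolved at low noise fail soon after that level is exceeded [7, 8]. On the other hand, at $u=u_c$ the ratio $u/\sigma^2$ tends to zero. For the single-gene variances of Theorem 1, the error threshold is therefore not located by the criterion $V_g\approx V_{ip}$ that [7] proposed for fitness variances.

Our model differs from those of [1, 7], which use continuous time and discrete couplings. Also, [1] uses a quadratic fitness and [7] a prescribed initial state. Those variants and frequent mutation are not covered here. We have not proved that $u_c$ is monotone in $\sigma$, which is why Table 1 leaves a narrow window around $\sigma_1$.

## Appendices

### A. Mean-field dynamics and proof of Theorem 1

Write $F=F_{J,v}$, $F'=F_{J',\tilde v}$ and $v_*=\min(v,\tilde v)>1$. Let $Sa$ be a random vector in $\{\pm1\}^N$ with independent coordinates and mean $a$. One step of (1) is $x\mapsto SFx$, and one step of the mutant is $x\mapsto SF'x$.

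Empirical laws are taken over genes, and their convergence is weak. Relative entropy is denoted by $D$. We use Sanov's theorem and the chain rule, data-processing inequality and joint lower semicontinuity of $D$ [20].

*Cost.* A sequence of random matrices $J$, or pairs $(J,G)$, has *cost $K$* if its law is at most $e^{KN+o(N)}$ times the neutral law. For every $K$ there is $M$ with $P_0(\|J\|_{\rm op}>M)\le e^{-KN}$, so we always discard matrices of large norm. The maps $F,F'$ are then Lipschitz uniformly in $N$, and our empirical laws lie in compact sets.

*Pinning.* Consider a random quantity in a fixed compact metric space. By pigeonhole, an event of probability $e^{-o(N)}$ contains, along a subsequence, another such event on which the quantity converges uniformly to a constant. If the quantity converges in law, any point of the limiting support can be obtained on an event of probability $e^{-o(N)}$. Conditioning on such an event does not raise the cost. We call this *pinning* the quantity.

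For $0\le c<1$,

$$\mathbb Ef\Big(\frac{z+\sqrt c\,\zeta}{\sqrt{1-c}}\Big)=f(z),\qquad \operatorname{Var}f\Big(\frac{z+\sqrt c\,\zeta}{\sqrt{1-c}}\Big)=\Gamma_c(z)\le c\,\Gamma_1(z)=c\,(1-f(z)^2).\tag{A.1}$$

Indeed, the variance is the covariance of $\operatorname{sign}(z+\zeta_1)$ and $\operatorname{sign}(z+\zeta_2)$ for standard normals of correlation $c$. Its derivative in $c$ is four times their joint density at $(-z,-z)$. This is the integrand in (6), which increases with $r$.

**Lemma 1.** *Let $J^1,\dots,J^m$ be independent with law $P_0$, and let $X$ be an independent finite tuple of independent uniform sign vectors. Let $a_1,\dots,a_k\in[-1,1]^N$, where $a_j$ is a function of $X$, independent auxiliary randomness, and the products $J^\alpha a_i$ with $i<j$. Suppose that, uniformly on events of probability at least $e^{-KN-o(N)}$, the Gram matrix of the $a_j$ tends to $C$ and the empirical law of $(\ell,X,(J^\alpha a_j))$ tends to $\nu$. Then*
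$$D\big(\nu\,\|\,\lambda\otimes{\rm unif}\otimes\mathcal N(0,C)^{\otimes m}\big)\le K.$$

*Proof.* By Gram–Schmidt, write $a_j=\sum_{i\le j}A_{ji}e_i$ with orthonormal $e_i$, choosing a new direction whenever the process degenerates. Each $e_j$ is determined before the $J^\alpha e_j$ are revealed. These products are therefore independent standard Gaussian vectors, independent of $X$. Restrict to a sub-event of the same exponential rate on which $A$ converges, and replace $A$ by its limit. This leaves $\nu$ unchanged and makes the genes independent with the stated reference law. Apply Sanov's theorem to targets and non-targets separately. ∎

A *program* is a fixed finite sequence of operations $S,F,F'$. We use two kinds of average:

- *Quenched:* $J,G$ are fixed, $\mathbb E$ is over the sampling, and $\hat u=0$.
- *Annealed:* only $S,F'$ are used, $J$ is fixed, $\mathbb E$ is also over $G$, and $\hat u=u$.

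**Lemma 2.** *Fix a program, a further map $F_{H,v_H}\in\{F,F'\}$ allowed by the averaging, and $K,\varepsilon>0$. There is $c_0>0$ such that the following hold for large $N$, outside a set of fixed matrices of neutral probability at most $e^{-KN}$, for every input $w\in[-1,1]^N$ with output $a$.*

*(i) Each 1-Lipschitz function of $a$ is within $\varepsilon$ of its mean, except with probability $e^{-c_0N}$.*

*(ii) Put $q=\|\mathbb Ea\|^2$, $d=\mathbb E\|a\|^2-q$, $\bar H=\mathbb EH$, and*
$$z=\frac{\bar H\,\mathbb Ea}{\sqrt{v_H-(1-\hat u)q}},\qquad c=\frac{d+\hat uq}{v_H-(1-\hat u)q}.$$
*Then $\|\mathbb EF_{H,v_H}(a)-f(z)\|+\|\operatorname{Var}F_{H,v_H}(a)-\Gamma_c(z)\|\le\varepsilon$, the variance being coordinatewise.*

*Proof.* (i) Sampling with common uniform variables gives $\mathbb E\|Sa-Sa'\|^2\le2\|a-a'\|$. So the conditional mean of a Lipschitz function of the output is uniformly continuous in each intermediate vector, with a modulus independent of $N$. On $\{\pm1\}^N$ it can thus be uniformly approximated by functions with bounded differences $O(1/N)$. Apply McDiarmid's inequality at each sampling step. In the annealed case, the mean given $G$ is likewise uniformly continuous on $\{\|G\|_{\rm op}\le3\}$, whose complement is exponentially unlikely. Lipschitz approximation and Gaussian concentration finish the proof.

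(ii) All quantities are uniformly continuous in $w$, and the cube has nets of size $e^{O(N)}$. It suffices to treat a deterministic $w$ and every $K$. Suppose that the claim fails with probability at least $e^{-KN}$ along a subsequence. Condition on failure and pin $q,d$. By (i) and (A.1), we get a contradiction once we show, for bounded Lipschitz $\Theta$, that

$$\|\mathbb E\Theta(Ha)-\bar\Theta(\bar H\,\mathbb Ea)\|\to0,\qquad\text{where }\bar\Theta(h)=\mathbb E\Theta\big(h+\sqrt{d+\hat uq}\,\zeta\big).\tag{A.2}$$

Pin this norm as well. Take $n$ conditionally independent copies $(H^\alpha,a^\alpha)$, and set
$$Y=\frac1n\sum_\alpha\Theta(H^\alpha a^\alpha)-\bar\Theta\Big(\frac1n\sum_\alpha\bar Ha^\alpha\Big).$$
By Chebyshev's inequality, with probability at least $1/2$ the norm in (A.2) is at most $\|Y\|+O(n^{-1/2})$. By (i), $\langle a^\alpha,a^{\alpha'}\rangle\to q+d\delta_{\alpha\alpha'}$ in probability.

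On these events, pin the empirical law of all matrix-vector products. By Lemma 1, its limit $\nu$ has entropy at most $K$ relative to a Gaussian law $\nu_0$. Under $\nu_0$, the fields $H^\alpha a^\alpha$ are a common Gaussian plus independent Gaussians of variance $d+\hat uq$. The average of the $\bar Ha^\alpha$ is within $O(n^{-1/2})$ of the common part in $L^2$. Hence $\mathbb E_{\nu_0}Y^2=O(1/n)$.

Apply $\nu(E)\le(K+\ln2)/\ln(1/\nu_0(E))$ to $E=\{|Y|>n^{-1/4}\}$. Since $Y$ is bounded, $\mathbb E_\nu Y^2\to0$ as $n\to\infty$. This proves (A.2). ∎

Sampling preserves means. By induction, the mean output of a program is therefore approximated by deleting every $S$ and, in the annealed case, replacing $F'$ by $F_{J,v'}$.

For quenched averages, $c=d/(v_H-q)\le d/(v_*(1-q))$. By (A.1), each application of $F$ or $F'$ turns a bound $d\le\mu(1-q)$ into $d\le(\mu/v_*)(1-q)$, up to an arbitrarily small error.

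We obtain two estimates for fixed $k$ and $\varepsilon$. Outside the exceptional matrices, each holds for any given input, except with exponentially small probability.

- **Tracking.** For a given $e$ with $\|e\|\le1$, the chain started from $Sw$ satisfies $|\langle e,x(k)-F^kw\rangle|\le\varepsilon$. The same holds for the mutant with $F'$.
- **Forgetting.** For $F_1,\dots,F_k\in\{F,F'\}$, we have $\|F_k\cdots F_1Sw-F_k\cdots F_1w\|^2\le v_*^{-k}+\varepsilon$.

*Proof of Theorem 1.* Part (a) is the statement about annealed means.

For (b), the quenched statement and Markov's inequality show that $\mathbb E_\xi x(t)$ is close to $(F')^tx(0)$ with $G$-probability tending to one, for all $J$ outside an exceptional set. Apply the annealed Lemma 2 to the iterates of $F'$. It gives the formula for $V_g$. The formula for $V_{ip}$ follows from $V_g+V_{ip}=1-(\mathbb Ex(t))^2$.

Finally, put $c_*=u/(u+\tilde\sigma^2)$. Initially $d=0$. Whenever $d\le c_*(1-q)$,
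$$c\le\frac{c_*(1-q)+uq}{(1-q)+\tilde\sigma^2+uq}\le c_*,$$
and (A.1) passes the bound on $d$ to the next step. The errors over $t$ steps can be absorbed in $\varepsilon$. ∎

### B. The entropy of long-lived motions

Let $(J,G)$ have cost $K$. An *orbit* is a family of random vectors $w_t\in[-1,1]^N$, $t\in\mathbb Z$, such that $\|w_{t+1}-F_tw_t\|\to0$ for each $t$. Here $F_t\in\{F,F'\}$ is a deterministic schedule. The vectors may depend on $(J,G)$ in any way.

Take countably many orbits, list their vectors as $w_j$, and pin the empirical law of $(\ell,(w_j,Jw_j,Gw_j)_j)$ on an event where the orbit errors vanish. Call the limit $\nu$ and its coordinates $(\ell,(w_j,h_j,g_j)_j)$. Each $w_j$ is a function of $(h,g)$, so we regard $\nu$ as a law of $(\ell,h,g)$. Put
$$C_{jk}=\mathbb E_\nu w_jw_k,\qquad \nu_0=\lambda\otimes\mathcal N(0,C)^{\otimes2}.$$

**Proposition 3.** *We have $D(\nu\|\nu_0)\le K$, and $\{w_j\}$ is relatively compact in $L^2(\nu)$.*

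A union bound over initial states would lose $\ln2$ per orbit. The proof uses recurrence to remove this loss.

*Proof. Step 1: finite entropy implies compactness.* Assume $\nu\ll\nu_0$. The maps $w_j\mapsto h_j$ and $w_j\mapsto g_j$ extend to linear isometries $h(\cdot),g(\cdot)$ from the closed span of the $w_j$ into $L^2(\nu_0)$.

Consider all sequences $a_n$ in $\{w_j\}$ that have a weak limit $a$ and satisfy $\mathbb Ea_n^2\to\mathbb Ea^2+d$. Let $\mu\in[0,1]$ be the least number such that $d\le\mu(1-\mathbb Ea^2)$ for all of them.

Given one such sequence, pass to a subsequence whose predecessors $a_n^-$ all use the same map, and have a weak limit $a^-$ with defect $d^-$. Suppose the map is $F$. For $F'$, replace $h,v$ by $\sqrt{1-u}\,h+\sqrt u\,g,\ \tilde v$.

Under $\nu_0$, the variable $h(a_n^--a^-)$ is Gaussian with variance tending to $d^-$. It is asymptotically independent of any finite set of coordinates, hence of any fixed random variable. This includes the density $d\nu/d\nu_0$, so the same limit and independence hold under $\nu$. By (A.1),
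$$a=f(z),\quad d=\mathbb E\Gamma_c(z)\le c(1-\mathbb Ea^2),\qquad z=\frac{h(a^-)}{\sqrt{v-\mathbb E(a^-)^2}},\quad c=\frac{d^-}{v-\mathbb E(a^-)^2}\le\frac\mu{v_*}.$$
Thus $\mu\le\mu/v_*$, so $\mu=0$. Every weakly convergent sequence therefore converges strongly.

*Step 2: a first bound.* Relative entropy is the supremum over finite marginals. By Step 1, it is enough to prove the entropy bound for finitely many orbits $w^1,\dots,w^n$.

Fix $L$, and independently sample $X^\alpha=Sw^\alpha_{-L}$. Put $\tilde w^\alpha_{-L}=X^\alpha$, and continue to time $L$ with the schedule of orbit $\alpha$. By forgetting, with probability tending to one,

$$\|\tilde w_t^\alpha-w_t^\alpha\|^2\le v_*^{-(t+L)}+o(1).\tag{B.1}$$

Let $\mathsf h(w)$ be the Shannon entropy of a sign with mean $w$, and put $\mathsf h_L=\sum_\alpha\mathbb E_\nu\mathsf h(w^\alpha_{-L})$. By Chebyshev's inequality, the sampled $X$ typically has conditional probability at most $e^{-N\mathsf h_L+o(N)}$. On that event, the law of $(J,G,X)$ is at most
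$$e^{N(K+n\ln2-\mathsf h_L)+o(N)}\,P_0^{\otimes2}\otimes{\rm unif}.$$

Pin the joint empirical law within these typical events. By the law of large numbers, we may also require $\mathbb E[X^\alpha\mid w^\alpha_{-L}]=w^\alpha_{-L}$ in the limit. Let $\tilde\nu,\tilde\nu_0$ be the analogues of $\nu,\nu_0$ for the fields $\tilde h,\tilde g$ of the vectors $\tilde w$. Lemma 1 and the chain rule give

$$D(\tilde\nu\|\tilde\nu_0)\le K+\sum_\alpha\Big[\operatorname{Ent}(X^\alpha\mid\tilde h,\tilde g)-\mathbb E\mathsf h(w_{-L}^\alpha)\Big],\tag{B.2}$$

where $\operatorname{Ent}$ is conditional Shannon entropy. Each bracket is at most $\ln2$.

As $L\to\infty$, (B.1) and the operator-norm bounds show that $\tilde\nu\to\nu$ and $\tilde\nu_0\to\nu_0$ on every finite time window. Hence $D(\nu\|\nu_0)\le K+n\ln2$, and Step 1 applies.

*Step 3: recurrence.* If $X$ is a sign with $\mathbb E[X\mid w]=w$, then for any $\hat w\in[-1,1]$ and $0<\eta<1$,

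$$-\mathbb E\ln\frac{1+(1-\eta)X\hat w}2\le\mathbb E\mathsf h(w)-\ln(1-\eta)+\eta^{-1}\mathbb E|\hat w-w|.\tag{B.3}$$

This holds because $x\mapsto\ln(1+(1-\eta)x)$ is $\eta^{-1}$-Lipschitz on $[-1,1]$ and is at least $\ln(1-\eta)+\ln(1+x)$. The left side of (B.3) is an upper bound for $\operatorname{Ent}(X\mid\hat w)$.

By compactness, choose $L_k$ with $L_{k+1}-L_k\to\infty$ such that every $w^\alpha_{-L_k}$ converges in $L^2(\nu)$. Use (B.2) with $L=L_{k+1}$. The variable $\hat w=\tilde w^\alpha_{-L_k}$ is a function of $(\tilde h,\tilde g)$. By (B.1), its $L^2$ distance from $w^\alpha_{-L}$ tends to zero. By (B.3), each bracket in (B.2) has nonpositive upper limit. Lower semicontinuity gives $D(\nu\|\nu_0)\le K$. ∎

**Corollary 4.** *For all $K,\delta>0$ there are $\varepsilon>0$ and $n$ with the following property. For large $N$, outside a set of $P_0$-probability at most $e^{-KN}$, the set $\{w:\|Fw-w\|\le\varepsilon\}$ is covered by $n$ balls of radius $\delta$ centred in $[-1,1]^N$.*

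*Proof.* Otherwise, take $\varepsilon=1/n$ and a diagonal subsequence. This gives an ensemble of cost $K$ with infinitely many $\delta$-separated constant orbits, contradicting compactness. ∎

### C. The variational problem

For a law $\rho$ of $(\ell,y)$ with $\ell\sim\lambda$, put $I(\rho)=D(\rho\|\lambda\otimes\mathcal N(0,1))$. The derivative $\partial_b\Lambda$ increases strictly from 0 to 1. So for $q,q'\in(0,1)$ there is a unique $b(q,q')$ with $\partial_b\Lambda(s(q),b)=q'$, and it is smooth. By the Gibbs variational principle,

$$\mathcal A(q,q'):=\min_b[\Lambda(s,b)-bq']=\max\big\{\beta\mathbb E_\rho[\ell f(sy)]-I(\rho):\mathbb E_\rho f(sy)^2=q'\big\}.\tag{C.1}$$

For $q'=q$ the unique maximiser is $\rho_q$. In particular, $\mathcal A(q)=\beta m_q(s)-I(\rho_q)$ and $\mathcal V_q(s)=v$. Pairing $y$ with $-y$ gives

$$m_q'(\theta)=\mathbb E\big[\ell|y|f'(\theta y)\tanh(\beta f(s|y|))\big]>0,\qquad\text{and likewise }\mathbb E[\ell y]>0.\tag{C.2}$$

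**Lemma 5.**

*(i) Let $U'(r)=b(r,r)$. Then $\mathcal A(q,q')\le\mathcal A(q)+U(q)-U(q')$, strictly unless $q=q'$.*

*(ii) If $\theta>0$ and $\mathbb E_\rho f(\theta y)^2\ge v\theta^2/(1+\theta^2)$, then $\beta\mathbb E_\rho[\ell f(\theta y)]-I(\rho)\le\sup\mathcal A$.*

*(iii) If $q\in\mathcal Q_\sigma$, then $b>0$, $\mathcal V_q'(s)<0$, and $\mathcal V_q(\theta)<v$ for all $\theta>s$. Consequently $u_c(q)>0$ and $\psi_q^\pm(v)=m_q(s)$.*

*(iv) For each $\sigma_0>0$, the set $\{(\sigma,q):\sigma\ge\sigma_0,\ \mathcal A(q)\ge0\}$ is compact. As $\sigma\to0$, $\sup\mathcal A\to p\ln\cosh\beta$.*

*(v) There is $\sigma_2\in(0,\infty)$ such that $\sup\mathcal A>0$ for $\sigma<\sigma_2$, and $\mathcal A<0$ everywhere for $\sigma>\sigma_2$.*

*Proof.* (i) Under the tilt (8), given $\ell$, the variable $z=s|y|$ has density proportional to $e^{-z^2/2s^2}\cosh(\beta\ell f(z))e^{bf(z)^2}$. Hence
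$$\partial_s\partial_b\Lambda=s^{-3}\,\mathbb E\operatorname{Cov}(z^2,f(z)^2\mid\ell)>0.$$
So $b(q,r)$ decreases strictly in $q$. Now compare $\mathcal A(q,q')-\mathcal A(q)=-\int_q^{q'}b(q,r)\,dr$ with $-\int_q^{q'}b(r,r)\,dr$.

(ii) Put $q=v\theta^2/(1+\theta^2)<1$, so that $\theta=s(q)$. The quantity to be bounded is at most $\Lambda(\theta,b)-bq$ for every $b\ge0$. If $b(q,q)\ge0$, it is therefore at most $\mathcal A(q)$.

If $b(q,q)<0$, then $b(r,r)=0$ for some $r>q$, since $b(r,r)>0$ near $r=1$. The function $\Lambda(\theta,0)=p\ln\mathbb E\cosh(\beta f(\theta\zeta))$ increases strictly. The quantity is thus at most $\Lambda(\theta,0)<\mathcal A(r)$.

(iii) The last inequality excludes $b<0$ at a maximiser. The equation $\mathcal A'(q)=0$ reads

$$\frac{2bq}{1+s^2}=s\,\partial_s\Lambda=\beta s\,m_q'(s)+2b\,\mathbb E[sy\,f(sy)f'(sy)]=\mathbb Ey^2-1.\tag{C.3}$$

The last expression comes from differentiating the Gaussian density of $s\zeta$. By (C.2), $b=0$ is impossible. Differentiating (9) and using (C.3) gives
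$$\frac{\mathcal V_q'(s)}v=-\frac{\beta m_q'(s)}{bq}<0.$$
If $\mathcal V_q(\theta)\ge v$, then $(\theta,\rho_q)$ satisfies the hypothesis of (ii) by Cauchy–Schwarz. Thus $m_q(\theta)\le m_q(s)$, and so $\theta\le s$.

(iv) Since $f(z)^2\le2z^2/\pi$, the second moment $x=\mathbb E_{\rho_q}y^2$ is at least $\frac\pi2(v-q)$. Also

$$\mathcal A(q)\le\beta\sqrt q-I(\rho_q)\le\beta\sqrt q-\tfrac12(x-1-\ln x).\tag{C.4}$$

So $\mathcal A<0$ for small $q$, uniformly in $\sigma$, and for all $q$ when $\sigma$ is large. For $\sigma\ge\sigma_0$ we have $s\le1/\sigma_0$. Hence, for every $b\ge0$,
$$\mathcal A(q)\le\beta+b(1-q)+\ln\mathbb Ee^{-b\Gamma_1(\zeta/\sigma_0)}.$$
Taking $b$ large shows that $\mathcal A<0$ uniformly near $q=1$. Compactness follows.

Next, $\mathcal A(q)\le\Lambda(s,0)<p\ln\cosh\beta$. For the converse, take $\rho(dy\mid\ell)\propto e^{\beta\ell\operatorname{sign}y}\mathbf 1_{|y|>\delta}\,\varphi(y)dy$. For large $\theta$ we have $f(\theta\delta)^2>\theta^2/(1+\theta^2)$, so (ii) applies for all small $\sigma$. Let $\sigma\to0$, then $\theta\to\infty$, then $\delta\to0$.

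(v) Suppose $\mathcal A\ge0$ somewhere at noise $\sigma$, and take a maximiser $q$. At any smaller noise, $\rho_q$ satisfies the hypothesis of (ii) with some $\theta>s$. By (C.2), $\sup\mathcal A>0$ at that smaller noise. Together with (iv), this proves (v). ∎

### D. Optimal networks and their mutants

Call a sequence of random pairs $(J,w)$ *of type $q$* if $J$ has cost $I(\rho_q)$ and the following hold uniformly: $\|Fw-w\|\to0$, and the empirical law of $(\ell,w,Jw)$ tends to that of $(\ell,f(sy),\sqrt q\,y)$ under $\rho_q$.

**Proposition 6.** *Pairs of type $q$ exist for every $q\in(0,1)$.*

*Proof.* Write $I=I(\rho_q)$ and $\bar{\mathsf h}=\mathbb E\mathsf h(f(sy))$. Take $(\ell,y)\sim\rho_q$, a sign $X$ with conditional mean $f(sy)$, and independent standard normals $\zeta_j$. Define scalar variables by
$$a_0=X,\quad d_j=\mathbb Ea_j^2-q,\quad h_j=\sqrt q\,y+\sqrt{d_j}\,\zeta_j,\quad a_{j+1}=f\big(h_j/\sqrt{v-q-d_j}\big).$$
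By (A.1), the $a_j$ are conditionally independent with mean $f(sy)$, and $0<d_j\le v^{-j}$. The Gram matrix $C_{ij}=q+d_j\delta_{ij}$, $0\le i,j\le k$, is positive definite. Let $A$ be its Cholesky factor. By data processing, the law of $(\ell,X,A^{-1}h)$ has entropy at most $I+\ln2-\bar{\mathsf h}$ relative to $\lambda\otimes{\rm unif}\otimes\mathcal N(0,\mathrm{Id})$.

Now take $J\sim P_0$ and an independent uniform sign vector $X$, and orthonormalise the vectors $F^jX$ as in Lemma 1. By Sanov's lower bound, there is an event $\mathcal E$ of probability at least $e^{-N(I+\ln2-\bar{\mathsf h})-o(N)}$ on which the empirical law of $(\ell,X,(Je_j))$ tends to that of $(\ell,X,A^{-1}h)$.

On $\mathcal E$, induction on $j$ shows that the Gram matrices and their Cholesky factors converge. Thus $(F^jX,JF^jX)_j$ has joint empirical limit $(a_j,h_j)_j$. In particular, $w=F^kX$ satisfies $\|Fw-w\|^2\to d_k+d_{k+1}\le2v^{-k}$.

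Fix $\eta<1/2$, and apply Corollary 4 with $\delta=\eta^2$ and $K=I+\ln2+1$. Take $k$ so large that $2v^{-k}<\min(\varepsilon^2,\eta^4)$. If $(J,X)\in\mathcal E$ and $J$ is not exceptional, then $w$ is within $\eta^2$ of one of $n$ centres $\hat w$ determined by $J$. By (B.3) and the Lipschitz bound used to prove it, $S((1-\eta)\hat w)$ takes the value $X$ with probability at least $e^{-N(\bar{\mathsf h}+4\eta)}$.

Each such $J$ therefore has at most $ne^{N(\bar{\mathsf h}+4\eta)}$ partners $X$ in $\mathcal E$. The genotypes with at least one partner have $P_0$-probability at least $e^{-N(I+4\eta)-o(N)}$. Condition on this set, choose a partner, and let $\eta\to0$ and $k\to\infty$ slowly. ∎

**Proposition 7.** *Let $q\in\mathcal Q_\sigma$, let $(J,w)$ be of type $q$, and let $G\sim P_0$ be independent of it. If $v'\ge v$, then for every $\varepsilon>0$, (11) holds with probability tending to one. In particular, $\Psi_\sigma(J)\to m_q(s)$.*

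*Proof. Step 1: orbits.* Apply Proposition 3 to the constant orbit $w$ together with any other orbit $w'_t$. We may first condition on any event of probability $e^{-o(N)}$. The marginal $(\ell,h(w))=(\ell,\sqrt q\,y)$ already has entropy $I(\rho_q)$, which is the whole allowance. By the chain rule, all other fields have their reference Gaussian law conditionally on $(\ell,y)$.

Put $r_t=\mathbb E[w_t'w]/\sqrt q$. The field of $J'w'_t$ is then $\sqrt{1-u}\,r_ty$ plus an independent Gaussian of variance $\mathbb E(w'_t)^2-(1-u)r_t^2$. Define
$$\theta(r)=\frac r{\sqrt{v'-r^2}},\qquad R(r)=q^{-1/2}\,\mathbb E[f(sy)f(\theta(r)y)],$$
and extend $m_q$ to $\mathbb R$ by the formula (9). By (A.1), at every step that uses $F'$,

$$r_{t+1}=R(r_t),\qquad \mathbb E[\ell w'_{t+1}]=m_q(\theta(r_t)).\tag{D.1}$$

*Step 2: the chain.* For the mutant chain, put $r(t)=\langle x(t),w\rangle/\|w\|$. We claim that

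$$|r(t+1)-R(r(t))|+|\langle\ell,x(t+1)\rangle-m_q(\theta(r(t)))|\to0\tag{D.2}$$

in probability, uniformly for $\sqrt T\le t\le T$. The initial state may depend on $(J,G,w)$ in any way. If $x(0)=Sw$, we claim the same for $0\le t\le T$.

Suppose not. Since $T=e^{o(N)}$, a fixed error then occurs at some deterministic time $\tau_N$ with probability $e^{-o(N)}$, along a subsequence.

If $\tau_N\to\infty$, put $w'_t=(F')^{t+L}x(\tau_N-L)$, with $L\to\infty$ slowly. Tracking fails with exponentially small probability for each fixed $L$. So, on most of the error event, $w'_0,w'_1$ have asymptotically the same overlaps with $w$ and $\ell$ as $x(\tau_N),x(\tau_N+1)$. Pinning gives an orbit that violates (D.1).

If $\tau_N$ is constant along a subsequence and $x(0)=Sw$, use instead the orbit equal to $w$ for $t\le0$ and to $(F')^tw$ for $t>0$. This proves (D.2).

*Step 3: the scalar map.* Both $R$ and $m_q\circ\theta$ are continuous and increasing. For $r>0$, the sign of $R(r)-r$ is that of $\mathcal V_q(\theta(r))-v'$. By Cauchy–Schwarz, $\mathcal V_q(\theta)<1+\theta^{-2}$. So $R(1)<1$, and every $\theta$ with $\mathcal V_q(\theta)\ge v'$ equals $\theta(r)$ for some $r\in(0,1)$.

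Let $r_*\ge0$ be the largest fixed point of $R$. Then $R(r)<r$ on $(r_*,1]$. For any $\eta>0$, (D.2) forces $r(t)$ below $r_*+\eta$ within a bounded time after $\sqrt T$, and keeps it there. Starting from the optimal initial state gives
$$\Psi_{\tilde\sigma}(J')\le m_q(\theta(r_*))+o(1)=\psi_q^+(v')+o(1).$$

Conversely, suppose $r>0$ and $\mathcal V_q(\theta(r))>v'$. Lemma 5(iii) gives $\theta(r)\le s$, so $r<R(r)\le\sqrt q$. The chain started from $Sw$ has $r(0)\to\sqrt q$, and by (D.2) it stays above $r$. Hence $\Psi_{\tilde\sigma}(J')\ge m_q(\theta(r))-o(1)$. Taking the supremum over $r$, and using $\Psi_{\tilde\sigma}\ge0$, proves the lower bound.

The last assertion is the case $u=0$, $\tilde\sigma=\sigma$. ∎

### E. Proof of Theorem 2

Since $\Psi_\sigma\ge0$, we have $Z_N\ge1$. If $\sup\mathcal A>0$, apply Propositions 6 and 7 at a maximiser. Together these give

$$\liminf N^{-1}\ln Z_N\ge\max\{0,\sup\mathcal A\}.\tag{E.1}$$

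Now let $B_N$ be any sets of genotypes with $\pi_N(B_N)\ge e^{-o(N)}$, along a subsequence on which $N^{-1}\ln Z_N\to\mathfrak z$. Condition on $B_N$ and pin $\Psi_\sigma\to\bar\psi$. The resulting ensemble has cost $K=\beta\bar\psi-\mathfrak z$, and necessarily $K\ge0$.

Run (1) from the optimal initial state. Choose $\tau$ uniformly in $\{1,\dots,T\}$, and put
$$w_t=F^Lx(\tau+t-L),$$
where $L\to\infty$ slowly and $L=o(T)$. Forgetting shows that $(w_t)$ is an orbit. Tracking shows that $\mathbb E\langle\ell,w_t\rangle\to\bar\psi$.

Along a subsequence, the empirical law of this orbit converges in distribution to a random law $\nu$. Its distribution is invariant under time shifts because $\tau$ is uniform. By pinning, Proposition 3 holds for almost every $\nu$. Write $\mathbf E$ for the average over $\nu$, and put
$$q_t=\mathbb E_\nu w_t^2<1,\qquad \bar m_t=\mathbb E_\nu[\ell w_t].$$

If $q_0=0$, then $h_0=0$ and $q_1=\bar m_1=0$. By stationarity, the events $q_0=0$ and $q_1=0$ coincide almost surely. Off this event, let $\rho^t$ be the law of $(\ell,y_t)$, where $y_t=h_t/\sqrt{q_t}$. Since $w_1=f(s(q_0)y_0)$, Proposition 3, (C.1) and Lemma 5(i) give

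$$\beta\bar m_1-K\le\beta\bar m_1-I(\rho^0)\le\mathcal A(q_0,q_1)\le\mathcal A(q_0)+U(q_0)-U(q_1).\tag{E.2}$$

Since $\mathcal A\le\beta$, the increment $U(q_0)-U(q_1)$ is bounded below. If $U$ is truncated, the increment has mean zero by stationarity. By Fatou's lemma, the untruncated increment has mean at most zero. Therefore

$$\mathfrak z=\mathbf E[\beta\bar m_1-K]\le\mathbf E[\mathcal A(q_0);\,q_0>0].\tag{E.3}$$

With (E.1), this proves the formula for $Z_N$.

If $\sigma>\sigma_2$, then $\mathcal A<0$ while $\mathfrak z\ge0$. So $q_0=0$ almost surely and $\bar\psi=0$. Thus $B_N$ cannot be $\{\Psi_\sigma>\varepsilon\}$, which proves (a).

If $\sigma<\sigma_2$, then $\mathfrak z=\max\mathcal A>0$. Almost surely, $q_0\in\mathcal Q_\sigma$ and every inequality in (E.2) is an equality. Hence $q_0=q_1=q$, $\rho^0=\rho_q$ and $K=I(\rho_q)$. By stationarity, $\rho^1=\rho_q$ as well.

The marginal $\rho^0$ uses the whole entropy allowance. So, given $(\ell,y_0)$, the variable $y_1$ is Gaussian with mean $cy_0$, where $c=\mathbb E_\nu[w_0w_1]/q$. It follows that $\mathbb E[\ell y_1]=c\,\mathbb E[\ell y_0]$. These two expectations are equal, and positive by (C.2). Therefore $c=1$ and $w_1=w_0$.

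Pinning at such a $\nu$ gives a pair $(J,w_0)$ of type $q$ with $J\in B_N$. By Proposition 7, some genotypes in $B_N$ satisfy all the conclusions of (b). The genotypes that violate (b) must therefore have exponentially small $\pi_N$-probability. ∎

### F. Proof of Theorem 3

**(a)** By Lemma 5(iv), the pairs $(\sigma,q)$ with $\sigma\ge\sigma_0$, $q\in\mathcal Q_\sigma$ and $\mathcal A(q)\ge0$ form a compact set. On it, $u_c$ is lower semicontinuous by (10) and positive by Lemma 5(iii).

**(b)** Take any sequence $\sigma\to0$ and $q\in\mathcal Q_\sigma$. Put $z=s|y|$ and
$$\omega_\ell(z)=\frac{\cosh(\beta\ell f(z))}{\cosh(\beta\ell)}\,e^{-b\Gamma_1(z)},\qquad n_\ell=\mathbb E\omega_\ell(s|\zeta|).$$
Given $\ell$, the variable $z$ has density $2\varphi(z/s)\omega_\ell(z)/(sn_\ell)$. Also $0\le1-\omega_\ell\le(b+\beta)\Gamma_1$. Below, $c_0$ and $C$ are positive constants independent of $\sigma$.

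*Step 1: the parameters.* Lemma 5(iv) and $\mathcal A(q)\le\Lambda(s,0)$ imply $s\to\infty$. Moreover,

$$\mathbb E\Gamma_1(z)=1-q=\frac{1-\sigma^2s^2}{1+s^2}.\tag{F.1}$$

The left side is at least $c_0e^{-b}/s$, so $b\to\infty$. By (C.4), $\mathbb Ey^2$ is bounded, so (C.3) gives $b=O(s^2)$. Hence $n_\ell\to1$ and $L:=\sqrt{2\ln b}=o(s)$.

For each $\eta>0$, $\omega_\ell\to0$ uniformly on $[0,(1-\eta)L]$, while $\int_L^\infty(1-\omega_\ell)\to0$. Thus
$$\mathbb Ey^2-1=\mathbb E_\ell\,\frac2{sn_\ell}\int_0^\infty\Big(1-\frac{z^2}{s^2}\Big)\varphi(z/s)\,(1-\omega_\ell(z))\,dz\sim\frac{2L}{s\sqrt{2\pi}}.$$
By (C.3),

$$b\sim\frac{sL}{\sqrt{2\pi}}.\tag{F.2}$$

*Step 2: concentration at the edge of the gap.* Reweight the law of $z$ by $f'(\tau z)$, where $1-1/b\le\tau\le1$. Change variable to $t=b\Phi(-z)$, so that $2t\le b\Gamma_1(z)\le4t$ and $z^2\le2\ln(b/t)$. Up to normalisation, the density of $t$ is at most $C(b/t)^{2/b}e^{-2t}$, and at least $c_0$ on $[1,2]$. So $\ln t$ has bounded moments. Consequently $z/L\to1$ in probability and with all moments under this reweighting, uniformly in $\tau$.

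*Step 3: the local maximum.* Put
$$B(\tau)=\mathbb E[f(z)f(\tau z)],\qquad\chi(\tau)=\tau(1+s^2\tau^2)\frac{B'(\tau)}{B(\tau)}.$$
Then

$$\frac d{d\tau}\ln\mathcal V_q(s\tau)=\frac{2(\chi(\tau)-1)}{\tau(1+s^2\tau^2)}.\tag{F.3}$$

The number $\chi(1)$ is the multiplier $R'(\sqrt q)$ at $v'=v$. By (C.2), (C.3) and Step 2,
$$\Delta:=1-\chi(1)=\frac{\beta\chi(1)}{2b}\,\frac{\mathbb E[\ell zf'(z)\tanh(\beta f(z))]}{\mathbb E[zf(z)f'(z)]}\sim\frac\kappa{2b}.$$

Since $\Gamma_1\le Cf'$, Step 2 also gives $\mathbb E\Gamma_1(z)=O(B'(1)/L)=o(s^{-2})$. By (F.1), $s\sim1/\sigma$. By (F.2), $L^2\sim2\ln(1/\sigma)$.

Let $[\,\cdot\,]_\tau$ denote the average reweighted by $zf(z)f'(\tau z)$. Using $f''(x)=-xf'(x)$,
$$(\ln\chi)'=\frac1\tau+\frac{2s^2\tau}{1+s^2\tau^2}-\frac{B'}B-\tau[z^2]_\tau\le\frac3\tau-\tau[z^2]_\tau .$$
For $\tau\le1$ we have $[z^2]_\tau\ge[z^2]_1\sim L^2$. Hence $\chi$ decreases on $[2/L,1]$.

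On $[1-1/b,1]$ we have $B'/B=O(1)$, so Step 2 gives $(\ln\chi)'\sim-L^2$. As $L^2/b\to0$, also $\chi'\sim-L^2$ there. Thus $\chi=1$ at a point $\tau_*$ with $1-\tau_*\sim\Delta/L^2$. By (F.3), this point maximises $\mathcal V_q(s\tau)$ on $[2/L,1]$, and

$$\ln\frac{\mathcal V_q(s\tau_*)}v\sim\frac{\Delta^2}{s^2L^2}\sim\frac{\pi\kappa^2}{2s^4L^4}\sim\frac{\pi\kappa^2}8\,\frac{\sigma^4}{\ln^2\sigma}.\tag{F.4}$$

*Step 4: the maximum is global.* Lemma 5(iii) excludes $\theta>s$.

For $1\le\theta\le2s/L$, the event $3\le\theta|y|\le4$ forces $z\ge3L/2$, where $\omega_\ell\to1$. It therefore has probability at least a constant times $1/\theta$, which gives $B(\theta/s)\le1-c_0/\theta$. If also $\theta\ge\theta_0:=\max(1,1/c_0)$, then
$$\mathcal V_q(\theta)\le\frac{1-c_0/\theta}q\le(1-c_0/s)(1+s^{-2})<1.$$

For $\theta\le\theta_0$, put $a=\arctan\theta$. Since $\mathbb Ef(\theta|\zeta|)=2a/\pi$ and $n_\ell\to1$, we have uniformly
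$$\mathcal V_q(\theta)\le(1+o(1))\Big(\frac{2a}{\pi\sin a}\Big)^2<1.$$

Thus $v_c=\mathcal V_q(s\tau_*)$, and (F.4) proves (12).

**(c)** For small $u$, parts (a) and (b) show that $u>u_c(q)$ for all $q\in\mathcal Q_\sigma$ in the first row of Table 1, and $u<u_c(q)$ in the second. Apply Theorem 2(b). The positive bounds are uniform on the compact set $\mathcal Q_\sigma$, because $m_q(s)$ and $\psi_q^-(v')$ are lower semicontinuous in $q$.

In the third row, Theorem 2(a) covers $J$. Since $Z_N=e^{o(N)}$, we have $P_0(\Psi_\sigma>\varepsilon)\le e^{-\beta\varepsilon N+o(N)}$. On the likely event $\Psi_\sigma(J)\le\varepsilon/2$, we have $\pi_N\le e^{\beta\varepsilon N/2}P_0$. Mutation preserves $P_0$, so $\Psi_\sigma(J')\to0$ as well. ∎
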